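# Perishable information in long chains of overlapped development activities

Claude

*Autonomous unpublished manuscript*

**Abstract.** This article asks what it costs to keep a long chain of overlapped activities up to date when partial information perishes. The setting is the Integrated Product Development (IPD) model of Yassine, Maddah and Nehme, with their linear rework costs, $k\ge2$ dependent activities, $n$ periods, and a total setup time $K$ with $2\le K\le n$. Information of age $a$ is usable with a non-increasing probability $q(a)$, where $0<q(0)<1$ and $\sum_a a\,q(a)<\infty$. First, the integrated problem is solved up to factors that depend only on $q$, provided $q$ lies above a percolation threshold ($q(1)>3/4$ suffices). The optimal avoidable cost per activity and period has order $\sqrt{K\log\min(k,K)}$. No adaptive policy can remove the logarithm, and a fixed calendar of bursts attains this order. Then, the chain is analyzed when each activity minimizes only its own cost. Once $K$ exceeds a constant depending on $q$, the cost is at least of order $\min(k\sqrt K,n)$. Under these conditions, the value of integration grows without bound with the length of the chain and the horizon.

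**Keywords:** Integrated product development, overlapping, perishable information, dynamic programming, oriented percolation

## 1. Introduction

When development activities overlap, each works from a preliminary version of its predecessor's output. Incorporating updates often wastes setup time, while incorporating them rarely lets rework accumulate. Yassine et al. (2013) added a third element to this trade-off. In their three-activity model, the probability that the downstream activity can use its information depends on when the midstream activity last performed rework. An update is therefore also a service to the next activity.

Their experiments give this dependence an impulse form. Information is certainly usable in the period in which it is produced, and afterwards its quality does not depend on its age. They suggest that this form is not restrictive and that their insights extend to chains of any length. This raises a question. If even fresh information can fail, and old information becomes useless, what does it cost to carry information down a long chain, and will self-interested activities carry it?

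The difficulty is that updates can now be lost. An update that the next activity fails to absorb in time is gone for everyone further down. Losses can be offset only if some updates give rise to two, which requires reworking twice in quick succession. An activity gains little from doing so for itself.

In Section 3, we formulate the model for any number of activities and settle two benchmark cases. In Section 4, we show that for perishable information of sufficient quality, the square-root law for setup costs acquires a logarithmic factor, and we give matching upper and lower bounds. In Section 5, we show that with large setup times, isolated activities fall further behind along the chain, even where integration would keep the average backlog bounded. Section 6 draws managerial insights and Section 7 concludes.

## 2. Literature review

Ha and Porteus (1995), Krishnan et al. (1997), Loch and Terwiesch (1998) and Yassine et al. (2008) study the timing of information exchange between an upstream and a downstream activity. The closest work is Yassine et al. (2013), whose model we use, and Yassine et al. (2012), who formulate a dynamic program for any number of activities and explore it by simulation. We are not aware of earlier results on how the optimal or the isolated cost in this model scales with chain length.

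Mihm et al. (2003) show that local problem solving destabilizes large projects, and Braha and Bar-Yam (2007) find a threshold for the propagation of rework in development networks. In those models, the danger is that changes keep circulating. In ours, there is no feedback, and the danger is that changes stop arriving.

The backlog of an activity resembles the age of information in a multi-hop network. In the model of Kaswan and Ulukus (2023), the links contribute independently to the age, so each node can optimize on its own. Here, the reliability of each link depends on the behavior of the preceding one.

Logarithmic redundancy is familiar from computation with noisy gates (Dobrushin and Ortyukov, 1977) and from coding over long line networks (Niesen et al., 2007). It also underlies the exponentially long survival of the contact process on an interval (Durrett and Schonmann, 1988). Our calendar borrows this idea and the block method of oriented percolation (Durrett, 1984), and it relies on estimates in Hartarsky and Szabó (2021). Our lower bound must also handle a controller who sees every failure and can react to it at once.

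## 3. The multi-activity process model

Consider activities $0,1,\dots,k$ and periods $1,\dots,n$. Let $r_j(i)$ be the last period up to and including $i$ in which activity $j$ performed rework, with $r_j(i)=0$ if there is none. Activity 0 is the source and is always current, so $r_0(i)=i$.

At the start of each period $i<n$, each activity $j\ge1$ decides whether to consider its predecessor's information, at cost $f\ge0$. If it does, it performs rework exactly when

$$U_{j,i}\le q\big(i-r_{j-1}(i)\big).$$

Here the $U_{j,i}$, $(j,i)\in\mathbb Z^2$, are independent and uniform on $(0,1)$, and outcomes are resolved from upstream to downstream. The *quality profile* $q$ is non-increasing with $q(0)>0$. In the notation of Yassine et al. (2013), the rejection probability is $p_i(r)=1-q(i-r)$. In period $n$, every activity considers the information and performs rework.

Rework in period $i$, following rework in period $r$, costs $\beta+\alpha_i\gamma(i-r)$ with $\beta\ge0$. As in their base case, $\alpha_i$ is proportional to $i$ and $\gamma(x)=x$. We choose the unit of work so that $\alpha_i=i$. Throughout,

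$$K=\beta+f,\qquad k\ge2,\qquad 2\le K\le n,\qquad \Lambda=\log\min(k,K).$$

The letters $c$ and $C$ denote positive constants that depend only on $q$ and may change from line to line. We write $X\asymp Y$ for $cY\le X\le CY$.

Let activity $j$ rework in periods $t_1<\dots<t_{N_j}=n$. Put $t_0=0$ and $x_m=t_m-t_{m-1}$. Its variable rework is

$$\sum_m t_mx_m=\frac{n^2}{2}+\frac12\sum_m x_m^2. \tag{1}$$

No policy can avoid the first term, so we omit it. Define the *rework rate* and the *mean backlog* by

$$\rho_j=\frac{E N_j}{n},\qquad L_j=\frac1{2n}E\sum_m x_m^2=\frac12+\frac1n\sum_{i=1}^{n-1}E\,[i-r_j(i)].$$

Let $\mu_j$ be the expected number of considerations per period. The *avoidable cost per period* is $g_j=L_j+\beta\rho_j+f\mu_j$. Symbols without a subscript denote averages over $j=1,\dots,k$. Since $\rho_j\le\mu_j$, and by the Cauchy–Schwarz inequality,

$$L_j+K\rho_j\le g_j\le L_j+K\mu_j,\qquad 2L_j\rho_j\ge1. \tag{2}$$

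The same inequalities hold for the averages. In particular, every policy has $g\ge\sqrt{2K}$.

We compare two forms of organization.

- In the **integrated** process, one decision maker observes the whole history and minimizes $g$. The minimum is $g^{\rm int}$.
- In the **isolated** process, activities $j=1,\dots,k$ in turn choose policies that minimize $g_j$, given the policies upstream. Each observes its own history and that of all upstream activities. The resulting cost is $g^{\rm iso}$. Our results hold however ties are broken.

Two properties of the profile are needed. We call $q$ **perishable** if

$$q(0)<1\quad\text{and}\quad\sum_a a\,q(a)<\infty.$$

For the second property, declare each site of $\mathbb Z^2$ open independently with probability $\lambda$, and allow steps from $(j,i)$ to $(j+1,i+a)$ for $0\le a<w$. Let $\lambda_w$ be the critical probability for the existence of an infinite open path. We call $q$ **transmissible** if

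$$q(w-1)>\lambda_w\quad\text{for some }w\ge2.$$

Liggett (1995) proved that $\lambda_2\le3/4$, so $q(1)>3/4$ is sufficient. For example, $q(a)=0.9^{a+1}$ has both properties.

**Theorem 1.**

*(i) If $\inf_a q(a)>0$, then $\sqrt{2K}\le g^{\rm int}\le g^{\rm iso}\le C\sqrt K$.*

*(ii) Suppose that $\sum_a q(a)<1$, or that $q(w)=0$ and $q(0)<\lambda_w$ for some $w\ge2$. Then every policy has $L_j\ge c\min(e^{cj},n)$ for all $j$.*

**Proof.** See Appendix A.

Part (i) covers the stationary version of the impulse form, $q=(1,\eta,\eta,\dots)$ with $\eta>0$. There, chain length and integration affect the cost by at most a constant factor. In part (ii), no policy helps: beyond the first $O(\log n)$ activities, backlogs are of the order of the whole horizon.

## 4. The integrated process model with perishable information

By Equation (2), the product $L\rho$ is at least $1/2$, with equality for evenly spaced rework. The next theorem shows that no inexpensive policy comes close to this value when $k$ and $K$ are large.

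**Theorem 2.** *If $q$ is perishable, then every policy satisfies $g\ge cK^{3/4}$ or $L\rho\ge c\Lambda$. Consequently, $g^{\rm int}\ge c\sqrt{K\Lambda}$.*

**Proof.** See Appendix A.

The proof follows the descendants of one update. Passing through $d$ activities typically takes a number of periods proportional to $d$. In each of those periods, a group of $b$ recent copies is lost with probability at least $e^{-Cb}$, whatever the decision maker does afterwards. About $\log d$ copies must therefore be kept alive.

A *calendar* is a set of pairs $(j,i)$, fixed in advance, at which information is considered.

**Theorem 3.** *If $q$ is transmissible, then some calendar achieves $g\le C\sqrt{K\Lambda}$. In it, each activity repeats a cycle of length $\asymp\sqrt{K\Lambda}$, and it considers information in at most $C$ bursts per cycle, each lasting at most $C\Lambda$ periods.*

**Proof.** See Appendix B.

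The bursts travel down the chain at two different speeds, so their tracks cross. A burst that has lost its information is refilled at a later crossing. This is why the logarithm stops growing once $k$ exceeds $K$.

**Corollary 1.** *If $q$ is perishable and transmissible, then*

$$g^{\rm int}\asymp\sqrt{K\log\min(k,K)},$$

*and every optimal policy has $\rho\asymp\sqrt{\Lambda/K}$ and $L\asymp\sqrt{K\Lambda}$.*

**Proof.** See Appendix A.

The exact dynamic program has up to $n^k$ states per period, yet a policy that observes nothing is within a constant factor of it. Consider also information with a fixed shelf life, so that $q(a)=\lambda<1$ for $a<w$ and $q(a)=0$ afterwards, with $w\ge2$. Theorem 1(ii) applies when $\lambda<\lambda_w$, and Corollary 1 applies when $\lambda>\lambda_w$. For these profiles, the threshold is exact.

## 5. The isolated process model with perishable information

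An isolated activity reworks only if the product of the intervals before and after that rework is at least $K$ in expectation. This prevents it from sustaining the redundancy that the chain needs.

**Theorem 4.** *Suppose that $q$ is perishable. In the isolated process, the following hold for all $j$.*

*(i) $\rho_j\le C\big(e^{-cj}/\sqrt K+1/K\big)$, and hence $L_j\ge c\min(e^{cj}\sqrt K,\,K)$.*

*(ii) There is a constant $K_0$, depending only on $q$, such that $K\ge K_0$ implies $L_j\ge c\min(j\sqrt K,\,n)$.*

**Proof.** See Appendix A.

Part (i) says that backlogs reach order $K$ within $O(\log K)$ activities. Part (ii) says that they do not level off until they are comparable to the horizon. Averaging over $j\ge k/2$ and applying Theorem 3 gives the value of integration.

**Corollary 2.** *If $q$ is perishable and transmissible, then*

$$\frac{g^{\rm iso}}{g^{\rm int}}\ge \frac{c\,\min(e^{ck},\sqrt K)}{\sqrt\Lambda}.$$

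*If also $K\ge K_0$ and $n\ge k\sqrt K$, then $g^{\rm iso}/g^{\rm int}\ge ck/\sqrt{\Lambda}$.*

Thus, for fixed $K\ge K_0$ and a long horizon, the total avoidable cost grows linearly in $k$ under integration and at least quadratically under isolation.

## 6. Analysis and insights

The following insights assume a perishable and transmissible profile and $n\ge K$.

*Insight 1: Frequency of rework. Integration raises the rework rate by an unbounded factor.*

An isolated activity next to the source reworks at a rate of order $1/\sqrt K$. The average rate under integration is of order $\sqrt{\Lambda}$ times this. Isolated activities far down the chain rework at a rate of at most $C/K$. This supports, for long chains and in terms of completed rework, the first insight of Yassine et al. (2013).

*Insight 2: Timing of rework. Optimal exchange is irregular.*

The quantity $2L\rho-1$ is the squared coefficient of variation of the intervals between reworks, pooled over the chain. By Corollary 1, it grows like $\Lambda$. Uneven exchange is therefore required for optimality when $k$ and $K$ are large. With three activities, $\Lambda=\log2$ and this growth cannot be seen.

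*Insight 3: Setup times. High setup times can make integration more valuable.*

Yassine et al. (2013) observed, for a fixed horizon, that high setup times erase the difference between integration and isolation. When $n\ge K$ and $k\ge C\log K$, Corollary 2 gives the opposite trend: the cost ratio is at least $c\sqrt{K/\log K}$.

## 7. Summary and conclusions

This article showed that the impulse assumption matters in long chains. If old information keeps some value, the square-root law holds with or without integration. If information is perishable and transmissible, the optimal cost gains a factor $\sqrt{\log\min(k,K)}$, and a fixed calendar attains that order. With large setup times, isolation then leads to backlogs that grow along the chain.

The results are limited to linear rework costs and stationary profiles. The constants have not been optimized, and $K_0$ can be large. Some profiles satisfy neither transmissibility nor the hypothesis of Theorem 1(ii), and for these we do not determine the optimal order. Finally, Theorem 4 bounds the isolated backlog only from below, and its exact growth rate remains open.

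## Appendices

### Appendix A: Proof of analytical results

Call $(j,i)$, with $j\ge1$ and $0\le i<n$, a *node* if $i=0$ or activity $j$ reworks in period $i$. Activity $j$ has $N_j$ nodes. A node $(j,i)$ with $j\ge2$ and $i\ge1$ has *parent* $(j-1,r_{j-1}(i))$ and *delay* $i-r_{j-1}(i)$. The following observation holds under every policy.

**(O)** A node $(j,r)$ can have a child with delay $a$ only if $U_{j+1,r+a}\le q(a)$. The variables $U_{j',i}$ with $j'>j$ and $i\ge r$ are independent of the event that $(j,r)$ is a node.

For a perishable profile, put

$$h(a)=-\log(1-q(a))\ge q(a),\qquad M=1+\sum_a a\,h(a)<\infty,\qquad \delta=\prod_{a\ge0}(1-q(a))>0.$$

**Proof of Theorem 1.** (i) Let $\eta=\inf q$. Let activity $j$ consider the information whenever at least $\lceil\sqrt K\rceil$ periods have passed since its last rework. It then reworks at most $n/\sqrt K$ times before period $n$. Each consideration succeeds with conditional probability at least $\eta$, so $\mu_j\le1/(\eta\sqrt K)+1/n$.

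A backlog of $\lceil\sqrt K\rceil+u$ or more requires $u+1$ consecutive failures, so $L_j\le\sqrt K+C$. Hence $g_j\le C\sqrt K$, whatever happens upstream, and an isolated activity does at least as well. The remaining inequalities follow from Equation (2) and the definition of $g^{\rm int}$.

(ii) Let $Q=\sum q(a)<1$. By (O), $EN_j-1\le Q\,EN_{j-1}$ for $j\ge2$, and so $\rho_j\le Q^{j-1}+C/n$.

In the other case, call a site open if $U_{j,i}\le q(0)$. All delays are less than $w$. A node $(j,i)$ with $i\ge1$ and its ancestors therefore contain a path of at least $\min(j,i/w)$ open sites ending at $(j,i)$. By fact (P1) in Appendix B, this has probability at most $Ce^{-c\min(j,i/w)}$. Summing over $i$ gives $\rho_j\le Ce^{-cj}+C/n$.

In both cases, $L_j\ge1/(2\rho_j)$ completes the proof. ∎

**Proof of Theorem 2.** Fix integers $2\le d\le k/2$ and $1\le j\le k-d$. A *root* is a node $(j,r)$ with $r\ge1$. Its *family* $\Phi$ consists of the root and its descendants in activities up to $j+d$. Distinct families are disjoint. Let $T(\Phi)$ be the set of periods in which $\Phi$ has a member.

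Call a family *deep* if it has a member in activity $j+d$. Let $D$ be the number of deep families, and let $W=N_j+\dots+N_{j+d}$.

*Step 1: A family pays for each period in which it is active.* Fix $r$, and let $\Phi$ be the family of $(j,r)$, taken to be empty if this is not a root. Define

$$H_s=\sum_{(j',t)\in\Phi,\ t\le s}\ \ \sum_{a>s-t}h(a).$$

This quantity is known at the end of period $s$, and $\sum_sH_s\le M|\Phi|$.

Let $G_s$ be the event that $U_{j'+1,t+a}>q(a)$ for all $(j',t)\in\Phi$ with $t\le s$ and all $a>s-t$. It concerns only variables of periods after $s$. Given the history through period $s$, it has probability at least $e^{-H_s}$. Repeated variables cause no difficulty, because $1-\max_u q_u\ge\prod_u(1-q_u)$.

If $s\in T(\Phi)$ and $G_s$ occurs, then no member present by period $s$ has a later child, so $s=\max T(\Phi)$. These events are thus disjoint for different $s$, and

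$$E\sum_{s\in T(\Phi)}e^{-H_s}\le P\big((j,r)\text{ is a root}\big).$$

Now apply the inequality $\log d\le H+de^{-H}$ to each $H_s$ with $s\in T(\Phi)$, and sum over $r$. This gives

$$\log d\cdot E\sum_\Phi|T(\Phi)|\le M\,EW+d\,EN_j. \tag{A1}$$

*Step 2: Deep families are active in many periods.* Since $q(0)<1$, we can choose $z\in(0,1)$ and then $\eta>0$ such that

$$\theta=z^{-\eta}\Big(q(0)+z\sum_{a\ge1}q(a)\Big)<1.$$

A deep family with $|T(\Phi)|\le\eta d$ contains a line of descent with delays $a_1,\dots,a_d$, of which at most $\eta d$ are nonzero. Given the root, (O) bounds the probability of a specified line by $\prod_u q(a_u)$. The sum of these products over all such sequences is at most $\theta^d$. Therefore, by Equation (A1),

$$ED\le\frac1{\eta d}E\sum_\Phi|T(\Phi)|+\theta^dEN_j\le\frac{C}{\log d}\Big(\frac{EW}{d}+EN_j\Big). \tag{A2}$$

*Step 3: Few deep families leave long gaps.* Let $S$ be the sum of the delays of all nodes in activities $j+1,\dots,j+d$. By (O),

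$$ES\le M\,E(N_j+\dots+N_{j+d-1}).$$

Each node of activity $j+d$ either belongs to a deep family, or equals or descends from a period-0 node of one of the activities $j,\dots,j+d$. For each deep family, take the closed time interval from its root to its last member in activity $j+d$. Take also the interval from 0 to the last node of the second kind.

These $D+1$ intervals cover all nodes of activity $j+d$. Their total length is at most $S$, because each length is the sum of the delays along one line of descent and these lines are disjoint.

The rest of $[0,n]$ consists of at most $D+1$ intervals of total length at least $n-S$. Each lies between consecutive reworks of activity $j+d$. Since $x^2\ge2yx-y^2$, the intervals $x_m$ of that activity satisfy, for every $y>0$,

$$\sum_m x_m^2\ge2y(n-S)-y^2(D+1). \tag{A3}$$

*Step 4: Averaging.* Take expectations in Equation (A3) and average over $j=1,\dots,k-d$. Since $k-d\ge k/2$, the average of $L_{j+d}$ is at most $2L$, and the average of $EN_{j+u}$ is at most $2n\rho$ for each $0\le u\le d$. Using Equation (A2),

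$$4L\ge2y(1-2Md\rho)-y^2V,\qquad V=\frac{C\rho}{\log d}+\frac1n.$$

If $\rho\le1/(4Md)$, the choice $y=1/(2V)$ gives $16LV\ge1$.

If $\min(k,K)<16$, then $L\rho\ge1/2\ge c\Lambda$. Otherwise, take $d=\lfloor\min(k,K)^{1/4}\rfloor$, so that $2\le d\le k/2$ and $\log d\ge\Lambda/8$. One of three cases then holds:

- $\rho>1/(4Md)$, which gives $g\ge K^{3/4}/(4M)$;
- $L\ge n/32$, which gives $g\ge K/32$;
- $L\rho\ge c\log d\ge c\Lambda$.

The last assertion of the theorem follows from $K^{3/4}\ge c\sqrt{K\Lambda}$ and $g\ge2\sqrt{KL\rho}$. ∎

**Proof of Corollary 1.** Theorems 2 and 3 give the order of $g^{\rm int}$. By Equation (2), an optimal policy has $L\le C\sqrt{K\Lambda}$ and $\rho\le C\sqrt{\Lambda/K}$. It remains to show that $L\rho\ge c\Lambda$. By Theorem 2, this holds unless $cK^{3/4}\le C\sqrt{K\log K}$. In that case, $K$ and $\Lambda$ are bounded, and $L\rho\ge1/2$ suffices. ∎

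The proof of Theorem 4 uses the following lemma.

**Lemma A1.** *In the isolated process, the intervals of every activity satisfy*

$$x_m\,E[x_{m+1}\mid t_1,\dots,t_m]\ge K\quad\text{on }\{t_m<n\}.$$

**Proof.** Fix $s_1<\dots<s_m<n$, and let $G=\{t_1=s_1,\dots,t_m=s_m\}$. Modify the policy of the activity, say $j$, as follows. If its reworks before $s_m$ were $s_1,\dots,s_{m-1}$ and it would consider the information in period $s_m$, it does not do so. At the end of that period, it tosses a coin with success probability $q(s_m-r_{j-1}(s_m))$. It then continues as the original policy would after that outcome.

The upstream activities are unaffected, and the success probabilities of activity $j$ do not depend on its own past. The two policies can thus be coupled so that their reworks coincide, except that $s_m$ is deleted on $G$. The modification saves at least $KP(G)$ in setup time. By Equation (1), it adds $E[x_mx_{m+1};G]$ in variable rework. Optimality of the original policy gives the claim. ∎

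**Proof of Theorem 4.** (i) Choose $A\ge1$ with $\sum_{a>A}q(a)\le\delta/2$. Call a rework $t_m<n$ *quick* if $x_m\le A$, and let $Z_j$ count the quick reworks of activity $j$. By Lemma A1,

$$K\,EZ_j\le E\sum_{m\text{ quick}}x_mx_{m+1}\le An.$$

For $j\ge2$, each rework before period $n$ is the first child of its parent, or has delay greater than $A$, or is quick. Indeed, a later child with delay at most $A$ has an earlier sibling at most $A$ periods before it. By (O), a node is childless with probability at least $\delta$, and its expected number of children with delay greater than $A$ is at most $\delta/2$. Hence

$$EN_j-1\le(1-\delta/2)EN_{j-1}+An/K.$$

Since $n\ge K$, this gives $\rho_j\le(1-\delta/2)\rho_{j-1}+(A+1)/K$.

Activity 1 has the constant success probability $q(0)$. The policy in the proof of Theorem 1(i) therefore gives $\rho_1\le g_1/K\le C/\sqrt K$. Iterating the recursion and using Equation (2) proves (i).

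(ii) Fix $j<k$ and condition on the rework periods $t_m$ of activity $j$. In the isolated process, these are independent of the variables $U_{j+1,i}$. Call a period $i\in[t_m,t_{m+1})$ *usable* if $U_{j+1,i}\le q(i-t_m)$. Different periods are usable independently, and before period $n$, activity $j+1$ can rework only in usable periods.

Let $\tau_j(i)$ be the first rework period of activity $j$ at or after $i$. By Equation (1), the unconditional expectation of $\sum_{i=1}^n\tau_j(i)$ is $n^2/2+nL_j$.

For $i\in(t_{m-1},t_m]$, we have $\tau_j(i)=t_m$. Let $F_i$ be the event that $[i,t_m)$ contains no usable period. Then

$$\sum_{i=t_{m-1}+1}^{t_m}P(F_i^c)\le\sum_a a\,q(a)\le M.$$

Let $\xi_m$ be the wait from $t_m$ to the first period, at or after $t_m$, that is usable or equal to $n$. It is independent of $F_i$. Each interval $[t_u,t_{u+1})$ contains no usable period with probability at least $\delta$, so

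$$E\xi_m\ge y_m:=\delta x_{m+1}+\delta^2x_{m+2},$$

where $x_u=0$ for $u>N_j$.

The difference $\tau_{j+1}(i)-\tau_j(i)$ is at least $\xi_m$ on $F_i$, and at least $-x_m$ otherwise. Its sum over $i\in(t_{m-1},t_m]$ thus has conditional mean at least $(x_m-M)y_m-Mx_m$. Sum over $m$, use $\sum_m y_m\le2n$, and remove the conditioning:

$$n(L_{j+1}-L_j)\ge E\sum_m x_my_m-3Mn. \tag{A4}$$

Put $\sigma=\sqrt{\delta^3K}$. On $\{t_{m+1}<n\}$, Lemma A1 gives

$$E[y_m\mid t_1,\dots,t_{m+1}]\ge\delta x_{m+1}+\frac{\delta^2K}{x_{m+1}}\ge2\sigma.$$

This covers every $m$ except at most the last two. Those two intervals have total length at most $(2\sum x_m^2)^{1/2}$, whose mean is at most $2\sqrt{nL_j}$. Equation (A4) becomes

$$L_{j+1}\ge L_j+2\sigma\Big(1-2\sqrt{L_j/n}\Big)^+-3M.$$

Take $K_0=100M^2/\delta^3$, so that $\sigma\ge6M$ and $n\ge96M$. If $L_j\le n/16$, then $L_{j+1}\ge L_j+\sigma/2$. Otherwise, $L_{j+1}\ge n/16-3M\ge n/32$. By induction,

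$$L_j\ge\min\big(L_1+(j-1)\sigma/2,\ n/32\big).$$

Finally, $L_1\ge c\sqrt K$ by (i). ∎

### Appendix B: The calendar of Theorem 3

Consider the percolation model of Section 3 with parameters $w$ and $\lambda$. We call $j$ the *level* of the site $(j,i)$. Write $u\to u'$ if there is a path from $u$ to $u'$ whose sites, except possibly $u$, are open. A site *survives* if it starts an infinite path of this kind. Point reflection reverses paths and preserves the model.

We use four known facts. The first three are in Hartarsky and Szabó (2021), and their constants depend on $w$ and $\lambda$.

**(P1)** If $\lambda<\lambda_w$, a given site starts an open path of length $b$ with probability at most $Ce^{-cb}$ (their Equation (20)).

**(P2)** If $\lambda>\lambda_w$, there is $\pi>0$ such that, for every finite set $I$ of sites in one level, the probability that no site of $I$ survives is at most $(1-\pi)^{|I|}$ (their Theorem 4.3).

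**(P3)** If $\lambda>\lambda_w$, there are $v\in\mathbb R$ and $c_0\in(0,1]$ with the following property. Let $u'-u=(b,s)$ with $|s-vb|<c_0b$. Then the probability that $u$ reaches the level of $u'$, and $u'$ is reached from the level of $u$, but $u\not\to u'$, is at most $Ce^{-cb}$ (their Theorems 4.3 and 4.7, Equations (12) and (16)).

**(P4)** For each $R$ there is $\varepsilon_R>0$ such that every $R$-dependent site percolation on $\mathbb Z^2$ with marginals at least $1-\varepsilon_R$ stochastically dominates independent percolation of density $0.9$ (Liggett et al., 1997).

**Proof of Theorem 3.** Choose $w$ with $\lambda=q(w-1)>\lambda_w$, and call $(j,i)$ open if $U_{j,i}\le\lambda$.

*Step 1: Open paths produce rework.* Suppose that an open path lies in the calendar, starts at a level at most 0, and contains $(j,i')$ with $0\le j\le k$. We claim that $r_j(i)\ge i'$ whenever $\max(i',1)\le i<n$.

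This is clear if $j=0$ or $i'\le0$. Otherwise, induction on $j$, applied to the preceding site of the path, gives $i'-r_{j-1}(i')<w$. Activity $j$ considers the information in period $i'$ and $U_{j,i'}\le q(w-1)$, so it reworks.

*Step 2: Gates and links.* Let $b\ge6/c_0$ be an integer, and let $m=\lfloor c_0b/3\rfloor$, so that $m\asymp b$. For integers $x$ and $y$, *gate* $(x,y)$ consists of the $m$ sites $(xb,i)$ with

$$0\le i-xbv-ym<m.$$

A site of level $j$ is *live* if it is reached from level $j-b$ and reaches level $j+b$. For this, it suffices that the site is open, survives, and survives in the reflected model. These three conditions depend on disjoint sets of levels. By (P2), a set of survivors is no more likely to miss a given set than is a Bernoulli($\pi$) set. Applying this twice, a gate has no live site with probability at most $(1-\lambda\pi^2)^m$.

*Links* run from gate $(x,y)$ to gates $(x+1,y)$ and $(x+1,y+1)$. A link is *sound* if both gates contain live sites and $u\to u'$ for every live $u$ in the first gate and every live $u'$ in the second. Since $2m<c_0b$, (P3) applies to each such pair. Hence

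$$P(\text{a link is not sound})\le2(1-\lambda\pi^2)^m+Cm^2e^{-cb}\le C_1e^{-c_1b}. \tag{B1}$$

Let $\Gamma=|v|+w+2$. The *box* of gate $(x,y)$ is the set of sites within sup-distance $\Gamma b$ of the point $(xb,\,xbv+ym)$. The soundness of the two links leaving a gate depends only on its box, and the connecting paths lie in that box. By choosing one live site in each gate, we turn any chain of sound links into an open path inside the corresponding boxes.

*Step 3: The calendar.* Let $\ell=\lceil\sqrt{K/\Lambda}\,\rceil$. The calendar is the union of the boxes of all gates with

$$y\equiv0\quad\text{or}\quad y\equiv x\pmod\ell.$$

At most $2\Gamma+1$ values of $x$ affect any one activity. Each activity therefore repeats a cycle of length $\ell m$ containing at most $C$ bursts of length at most $Cb$.

Shifting the whole construction in time by the best of $\ell m$ offsets gives $\mu\le C/\ell+1/n$. The estimates below hold for every offset. We show next that, for a suitable $b\asymp\Lambda$ and all $j$, $i<n$ and integers $s\ge1$,

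$$P\big(i-r_j(i)>Cs\ell b\big)\le Ce^{-cs}. \tag{B2}$$

*Step 4: The case $k\le K$.* Take $b=\lceil C_2\log(2k)\rceil$. *Route* $Y$ consists of the links from $(x,Y\ell)$ to $(x+1,Y\ell)$ for $0\le x<k$. By Equation (B1), if $C_2$ is large, all of them are sound with probability at least $1/2$.

The boxes of route $Y$ lie within $Cb$ periods of the line $i=jv+Y\ell m$. Routes whose indices differ by more than a constant therefore use disjoint sites. Given $(j,i)$, take the $s$ latest routes whose boxes meet level $j$ only in periods at most $i$. At least $cs$ of them are independent. If one of them is entirely sound, Step 1 gives $r_j(i)\ge i-Cs\ell b$. This proves Equation (B2).

*Step 5: The case $k>K$.* Take $b=\lceil C_2\log(2\ell)\rceil$, which is $\asymp\log K=\Lambda$. *Junction* $(X,Y)$ is gate $(X\ell,Y\ell)$. From it, $\ell$ links with constant $y$ lead to junction $(X+1,Y)$, and $\ell$ links with increasing $y$ lead to junction $(X+1,Y+1)$. The boxes of all these links belong to the calendar. Call the junction *good* if these $2\ell$ links are sound.

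Goodness depends only on sites within distance $C\ell b$ of the point $\ell\,(Xb,\,Xbv+Ym)$. Since $m\asymp b$, the good junctions form an $R$-dependent field, where $R$ depends only on $q$. By Equation (B1), if $C_2$ is large, each junction is good with probability at least $1-\varepsilon_R$.

Apply (P4), and then the reflected form of (P2) with $w=2$ and density $0.9>\lambda_2$. Among any $s$ junctions with the same $X$, with probability at least $1-e^{-cs}$, one is the endpoint of a backward-infinite chain of good junctions. That junction is reached by a backward-infinite open path in the calendar.

Given $(j,i)$, let $X=\lceil j/(\ell b)\rceil$. Take the $s$ latest junctions with this $X$ whose gates lie in periods at most $i$. A path reaching one of them crosses level $j$ at most $\ell b$ steps earlier, and hence in a period between $i-Cs\ell b$ and $i$. Step 1 again gives Equation (B2).

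*Step 6: The cost.* Equation (B2) implies $L\le C\ell b$. By Equation (2),

$$g\le C\ell b+K\Big(\frac C\ell+\frac1n\Big)\le C\sqrt{K\Lambda}.$$

The cycle length is $\ell m\asymp\sqrt{K\Lambda}$, and each burst lasts at most $Cb\le C\Lambda$ periods. ∎
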